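# FINITE-TIME LIMITS OF SIMULATED ANNEALING WITH SEVERAL GLOBAL MINIMA

Claude

*Autonomous unpublished manuscript*

## Abstract

Mitra, Romeo and Sangiovanni-Vincentelli bounded the $L_1$ distance, after $n$ steps, between the law of Simulated Annealing and the *optimum vector*, which shares probability among the global minima in fixed proportions. We study how far their bound can be improved when the highest barrier between global minima is $H>0$. Let $\delta$ be the gap between the two lowest costs, let $D$ be Catoni's difficulty, and put $\alpha=\min(1/D,\delta/H)$. A monotone schedule attains distance $O(n^{-\alpha})$.

If $H$ exceeds the largest cost change in one move, then for almost all generation weights $\alpha$ is the best exponent, from the worst initial state, among monotone schedules that start cold enough or spend long enough at low temperatures. This covers every family of monotone schedules that finds a minimum on all landscapes. Some restriction on the schedule is necessary.

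For each $\vartheta\in(0,1/2]$ we also construct an eight-state landscape on which descent misses the global minima with probability at most $2^{-n}$, while every schedule chosen in advance, monotone or not, has worst-case distance $\Omega(n^{-\vartheta})$.

## 1. Introduction

A combinatorial optimization problem often has several optimal solutions. Simulated Annealing, cooled slowly enough, finds them in definite proportions: its state probability vector $\nu_n$ converges to a vector $e^*$ supported on the set $S^*$ of global minima.

Mitra, Romeo and Sangiovanni-Vincentelli [1] measured finite-time performance by $\|\nu_n-e^*\|$. Let $r$ be the radius of the configuration graph, $L$ the largest cost change in a move, and $\delta$ the gap between the two lowest costs. For temperatures $\gamma/\log(n+n_0)$ with $\gamma\ge rL$ they proved
$$\|\nu_n-e^*\|=O(n^{-\min(a,b)}),\qquad b=\delta/\gamma, \tag{1.1}$$
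where $a$ is a rate of loss of memory. They proposed the study of faster schedules and of schedules matched to the cost function.

The distance in (1.1) counts two errors: missing $S^*$, and reaching its points in the wrong proportions. For the first error, the best exponent of a monotone schedule is known to be $1/D$, where $D$ is the difficulty of the landscape. This paper concerns the second error. If $H>0$ is the highest barrier between global minima, the exponent that governs (1.1) turns out to be
$$\alpha=\min(1/D,\ \delta/H). \tag{1.2}$$
We prove the following.

* A monotone schedule attains $O(n^{-\alpha})$. A schedule that depends only on $n$ does so up to logarithms (Theorem 3.1).
* On *unbalanced* landscapes, no monotone schedule that starts cold enough, or spends long enough at low temperatures, has a better worst-case exponent (Theorem 5.1). When $H>L$, almost all generation weights are unbalanced. The two bounds match up to constants if $D\ge H/\delta$ or all non-optimal states have depth below $H$, and up to logarithms otherwise. An example shows that the restriction on schedules cannot simply be dropped.
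* On an explicit family of landscapes with $D=0$, the lower bound $n^{-\delta/H}$ holds for all schedules chosen in advance, including those that reheat (Theorem 6.1).

One always has $\alpha\ge\delta/(rL)$, and equality occurs. So $a$ can be removed from (1.1), whereas the best value of $b$ is sharp in the worst case for the schedules of Theorem 5.1. This is so even without non-global local minima.

The mechanism is as follows. Exchange between the global minima stops near temperature $H/\log n$. At that temperature a mass of order $n^{-\delta/H}$ still lies on the second cost level, and it later falls into $S^*$ in the wrong proportions. The resulting error has a sign, so the main task is to exclude cancellation between contributions from different temperatures.

Hajek [2] characterized the monotone schedules for which $\nu_n(S^*)\to1$. The law of the chain under slow cooling was studied further in [3–5]. The closest work is that of Catoni [6] and Trouvé [7], who obtained the optimal exponent $1/D$ for $\nu_n(S\setminus S^*)$. Landscape-independent schedules with that exponent appear in [6,8], and our schedules are modelled on these. Those results settle the question for a unique global minimum, but they do not control the proportions inside $S^*$.

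Neal [9] observed that annealing can weight modes wrongly, and Ali, Khan and Ahmad [10] derive an approximate law for this effect in the Curie–Weiss model. We know of no earlier determination of the optimal exponent in (1.1) for separated global minima.

## 2. Preliminaries

In this section we fix the model and define the quantities in (1.2).

### 2.1 The Chain

A *landscape* is a finite connected graph on a set $S$, with symmetric edge weights $g(i,j)>0$ and a cost function $c$. We normalize $\min c=0$. Put $g(i)=\sum_j g(i,j)$ and $g(U)=\sum_{i\in U}g(i)$. Let $S^*=\{c=0\}$, let $\delta$ be the least positive cost, and let $S_\delta=\{c=\delta\}$.

At inverse temperature $\beta\in[0,\infty]$ the transition probabilities are
$$P_\beta(i,j)=\frac{g(i,j)}{g(i)}e^{-\beta(c(j)-c(i))^+},\qquad j\ne i,$$
with the remaining probability on the diagonal. Values at $\beta=\infty$ are limits. The chain is reversible for the probability vector $\pi_\beta$ proportional to $m_\beta(i)=g(i)e^{-\beta c(i)}$. The optimum vector is $e^*=\pi_\infty$.

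A *schedule* of length $n$ is a sequence $\beta_0,\dots,\beta_{n-1}$, which may depend on $n$ and on the landscape. It is *monotone* if it is nondecreasing. With $\nu_{t+1}=\nu_tP_{\beta_t}$, its error is
$$\mathrm{Err}=\max_{\nu_0}\|\nu_n-e^*\|,$$
in the $L_1$ norm.

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend on the landscape and on explicitly fixed parameters, but not on $n$ or the schedule.

A scalar or matrix function of $\beta$ is *tame* if its derivative is $O(e^{-\eta\beta})$ as $\beta\to\infty$, for some $\eta>0$. A tame function has a limit. An *exponential sum* is a finite real combination of functions $e^{y\beta}$ with $y$ real. A bounded ratio of exponential sums is tame, as one sees by dividing by the leading term of the denominator. By Cramer's rule, hitting probabilities of $P_\beta$ are tame.

### 2.2 Barriers

Let $h(i,U)$ be the minimum, over paths from $i$ to $U$, of the highest cost on the path. Define
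$$H=\max_{i,j\in S^*}h(i,j),\qquad d(i)=h(i,S^*)-c(i),\qquad D=\max_{i\notin S^*}\frac{d(i)}{c(i)}.$$
We call $d(i)$ the *depth* of $i$. **We assume throughout that $H>0$**, so that $H\ge\delta$. In (1.2), $1/0=\infty$.

The relation $h(i,j)<H$ divides $S^*$ into at least two classes, called *wells*.

Give the edge $ij$ the conductance $m_\beta(i)P_\beta(i,j)=g(i,j)e^{-\beta\max(c(i),c(j))}$. Let $\mathcal C(i,U)$ be the effective conductance and $\tau_U$ the hitting time of $U$. We use the following standard facts [11], for disjoint nonempty sets $U,U'$ not containing $i$:
$$\Pr_i(\text{reach }U\text{ before returning to }i)=\frac{\mathcal C(i,U)}{m_\beta(i)},\qquad \Pr_i(\tau_U<\tau_{U'})\le\frac{\mathcal C(i,U)}{\mathcal C(i,U')}. \tag{2.1}$$
Comparison with one path and with one cut gives
$$\kappa e^{-\beta h(i,U)}\le \mathcal C(i,U)\le Ce^{-\beta h(i,U)}. \tag{2.2}$$

### 2.3 Unbalanced Landscapes

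Let $\Phi_W(i)$ be the limit, as $\beta\to\infty$, of the probability that the chain $P_\beta$ started at $i$ first enters $S^*$ in the well $W$.

**Definition 2.1.** A landscape is *balanced* if, for every well $W$,
$$\frac{\sum_{i\in S_\delta}g(i)\Phi_W(i)}{g(S_\delta)}=\frac{g(W)}{g(S^*)}. \tag{2.3}$$
Otherwise it is *unbalanced*.

**Proposition 2.1.** Fix the graph and the costs. Suppose some global minimum has a neighbor of cost less than $H$, as is the case when $H>L$. Then the balanced weights lie in a proper algebraic subset, and so have measure zero.

*Proof.* By the matrix-tree theorem, a hitting probability is a ratio of sums of products of conductances. Hence $\Phi_W(i)$ is a rational function of the weights, and it suffices to show that (2.3) cannot hold for all weights and all wells.

Call $\{j:h(j,W)<H\}$ the *valley* of $W$. By (2.1) and (2.2), $\Phi_W=1$ on this valley. Thus $\Phi_W(i)$ is the limiting probability that the first valley entered is that of $W$. It does not depend on the weights of edges inside valleys.

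Suppose that all weights are balanced. Let $i_0\in S^*$ have a neighbor $j_0$ with $c(j_0)<H$, and let $W$ be a well not containing $i_0$. Raising $g(i_0,j_0)$ changes neither numerator in (2.3), so it must preserve $g(S_\delta)/g(S^*)$. This forces $c(j_0)=\delta$ and $g(S_\delta)=g(S^*)$, for all weights.

But then $H>\delta$, so some edge joins $\{c\le\delta\}$ to $\{c>\delta\}$. Raising its weight changes exactly one of $g(S_\delta)$ and $g(S^*)$, a contradiction. □

## 3. Schedules with Exponent $\alpha$

We bound the error caused by one unit increase of $\beta$, and then sum these errors along a staircase schedule. Put
$$\bar d(i)=\max\Big(H,\ \max_{j:\,c(j)\le c(i)}d(j)\Big).$$
Then $\bar d(i)/c(i)\le1/\alpha$ for every $i\notin S^*$.

### 3.1 Hitting Times

**Proposition 3.1.** From $i\notin S^*$, the expected time for $P_\beta$ to reach a lower cost is at most $Ce^{\beta d(i)}$. For $i\in S$ and $o\in S^*$, we have $\mathbb E_i\tau_o\le Ce^{\beta\bar d(i)}$.

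*Proof.* Let $i\notin U$, and suppose every state outside $U$ has cost at least $c(i)$. Let $\mathcal G$ be the Green function of the chain killed on $U$. Reversibility, (2.1) and (2.2) give, for $j\notin U$,
$$\mathcal G(i,j)=\frac{m_\beta(j)}{m_\beta(i)}\mathcal G(j,i)\le\frac{m_\beta(j)}{m_\beta(i)}\mathcal G(i,i)=\frac{m_\beta(j)}{\mathcal C(i,U)}\le Ce^{\beta(h(i,U)-c(i))}.$$
Sum over $j$. The choice $U=\{c<c(i)\}$ proves the first claim. For the second, apply the first at most $|S|$ times to reach $S^*$, and then take $U=\{o\}$. □

### 3.2 One Change of Temperature

**Proposition 3.2.** For $\beta\ge1$ and $m\ge0$,
$$\|(\pi_{\beta-1}-\pi_\beta)P_\beta^m\|\le C\sum_{i\notin S^*}e^{-\beta c(i)}\exp\big(-\kappa me^{-\beta\bar d(i)}\big). \tag{3.1}$$

*Proof.* Choose $o\in S^*$ with a neighbor of positive cost. Then $P_\beta(o,o)\ge\kappa$. Reversibility gives $P_\beta^{2t}(o,o)\ge\pi_\beta(o)$. Hence $P_\beta^t(o,o)\ge\kappa$ for all $t$.

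Let $y$ be a value of $\bar d$, and put $m_y=\lceil Ce^{\beta y}\rceil$. Proposition 3.1 and Markov's inequality give $P_\beta^{m_y}(i,o)\ge\kappa$ whenever $\bar d(i)\le y$.

Let $u$ have sum zero and satisfy $|u|\le C\pi_\beta$. Both properties are preserved by $P_\beta$. Cancelling the common mass at $o$ gives
$$\|uP_\beta^{m_y}\|\le(1-\kappa)\|u\|+2\kappa\sum_{\bar d(i)>y}|u(i)|.$$
By iteration,
$$\|uP_\beta^{t}\|\le\min\{1,C\exp(-\kappa te^{-\beta y})\}\,\|u\|+C\pi_\beta(\bar d>y). \tag{3.2}$$

Take $u=\pi_{\beta-1}-\pi_\beta$, for which $|u|\le C\pi_\beta$ and $\|u\|\le Ce^{-\delta\beta}$. Let $y_1<\dots<y_k$ be the values of $\bar d$ outside $S^*$. Apply (3.2) with each of them in turn, for $\lfloor m/k\rfloor$ steps each.

The term $\|u\|$ acquires the factor for $y_1$, which is the value of $\bar d$ on $S_\delta$. For $l<k$, the term $\pi_\beta(\bar d>y_l)$ acquires the factor for $y_{l+1}$, and every state counted in it has $\bar d(i)\ge y_{l+1}$. Finally, $\pi_\beta(\bar d>y_k)=0$. This proves (3.1). □

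### 3.3 Staircase Schedules

**Theorem 3.1.**

(i) Fix $B<\infty$. For every $n$ there is a monotone schedule with $\beta_0\ge B$ and $\mathrm{Err}\le Cn^{-\alpha}$.

(ii) For $n\ge2$, the schedule $\beta_t=1+\lfloor tJ/n\rfloor$ with $J=\lceil(\log n)^2\rceil$ has $\mathrm{Err}\le C((\log n)^4/n)^\alpha$.

*Proof.* We may assume that $n$ is large. Spend $n_j$ steps at $\beta=j$, for $j=j_0,\dots,J$. Stochastic matrices do not increase the norm, so telescoping gives
$$\mathrm{Err}\le Ce^{-\kappa n_{j_0}}+\sum_{j=j_0+1}^{J}\|(\pi_{j-1}-\pi_j)P_j^{n_j}\|+Ce^{-\delta J}. \tag{3.3}$$

(i) Take $j_0=\max(1,\lceil B\rceil)$. For a large parameter $\ell$, take $J=\lceil\ell/\delta\rceil$ and
$$n_j=\Big\lceil C_1\sum_{i\notin S^*}(\ell-jc(i))^+e^{j\bar d(i)}\Big\rceil,\qquad j_0<j\le J.$$
If $C_1$ is large, the $i$th term of (3.1) at $\beta=j$ is at most $e^{-\ell}e^{-|\ell-jc(i)|}$. So the last two terms of (3.3) total at most $Ce^{-\ell}$.

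Since $\bar d\ge H>0$, geometric summation gives
$$\sum_{j>j_0}n_j\le J+C\sum_{i\notin S^*}e^{\ell\bar d(i)/c(i)}\le C_2e^{\ell/\alpha}.$$
Choose $\ell$ so that $C_2e^{\ell/\alpha}=n/2$, and spend all remaining steps at $j_0$.

(ii) Here $j_0=1$ and $n_j\ge\lfloor n/J\rfloor$. Fix $i\notin S^*$. The terms of (3.1) with $e^{j\bar d(i)}\le n/(\log n)^4$ total $O(e^{-\kappa(\log n)^2})$. For the other $j$, the sum of $e^{-jc(i)}$ is at most $C((\log n)^4/n)^{c(i)/\bar d(i)}$, and $c(i)/\bar d(i)\ge\alpha$. □

## 4. The Transition Matrix at Low Temperature

The lower bound needs coordinates that separate the time scales of $P_\beta$ and vary little with $\beta$. Decompositions by time scale are classical [12]. We prove the form we need. Matrices act on row vectors, and $E$ is the space of row vectors with sum zero.

### 4.1 Separation of Time Scales

**Proposition 4.1.** There is a finite decomposition $E=\bigoplus E_{h,\mu}$, indexed by pairs with $h\ge0$, $\mu>0$, and $\mu<2$ if $h=0$. There is also a tame matrix $V_\beta\to I$ preserving $E$. For large $\beta$, the matrix $\tilde P_\beta=V_\beta^{-1}P_\beta V_\beta$ preserves each $E_{h,\mu}$ and acts on it as
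$$I-e^{-h\beta}\big(A_{h,\mu}+O(e^{-\eta\beta})\big), \tag{4.1}$$
where $\eta>0$ and $A_{h,\mu}-\mu I$ is nilpotent.

*Proof.* The eigenvalues of $I-P_\beta$ lie in $[0,2]$, and $0$ is simple. Their $k$th elementary symmetric function is an exponential sum, and it is comparable to the product of the $k$ largest eigenvalues. Hence each nonzero eigenvalue is of exact order $e^{-h\beta}$ for some $h\ge0$.

Fix such an $h$, and put $A_\beta=e^{h\beta}(I-P_\beta)$. Consider the polynomials in $z$
$$q_\beta(z)=\frac{\det(z+A_\beta)}{\det(1+A_\beta)},\qquad Q_\beta(z)=q_\beta(z)(z+A_\beta)^{-1}.$$
For $z\ge1$ we have $1\le q_\beta(z)\le z^{|S|}$, and $z(z+A_\beta)^{-1}$ is stochastic. By interpolation, the coefficients of $q_\beta$ and $Q_\beta$ are bounded. They are ratios of exponential sums, so they are tame.

The limit $q_\infty$ is nonzero, since $q_\infty(1)=1$. Therefore each eigenvalue of $A_\beta$ of order one converges to some $\mu>0$ with $q_\infty(-\mu)=0$. Let $\Pi_\beta^{h,\mu}$ be the spectral projection for the eigenvalues tending to $\mu$. Integrating $Q_\beta/q_\beta$ and $-zQ_\beta/q_\beta$ on a small circle about $-\mu$ shows that $\Pi_\beta^{h,\mu}$ and $A_\beta\Pi_\beta^{h,\mu}$ are tame.

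Call their limits $\Pi^{h,\mu}$ and $A_{h,\mu}$, and let $E_{h,\mu}$ be the row space of $\Pi^{h,\mu}$. The only eigenvalue of $A_{h,\mu}$ on this space is $\mu$.

Add the stationary projection $\Pi_\beta^0=\mathbf 1\pi_\beta$, with limit $\Pi^0$, and set $V_\beta=\sum_\iota\Pi_\beta^\iota\Pi^\iota$, the sum being over all the projections. This matrix is tame and tends to $I$. For large $\beta$ it maps the row space of $\Pi_\beta^\iota$ onto that of $\Pi^\iota$. This gives (4.1).

Finally, each closed class of $P_\infty$ contains a state with a costlier neighbor, and so is aperiodic. Thus $-1$ is not an eigenvalue of $P_\infty$, and $\mu<2$ when $h=0$. □

By rescaling a Jordan basis, we can give each $E_{h,\mu}$ a norm in which $A_{h,\mu}-\mu I$ is as small as desired. We call such norms *adapted*. In an adapted norm, (4.1) has norm at most $1-\kappa e^{-h\beta}$ for large $\beta$.

### 4.2 The Direction of the Bias

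The function $e^{\delta\beta}(\pi_\beta-e^*)$ is tame, with limit
$$\sigma=\frac{g\,\mathbf 1_{S_\delta}-g(S_\delta)\,e^*}{g(S^*)}\in E. \tag{4.2}$$

**Proposition 4.2.** If the landscape is unbalanced and $D<H/\delta$, then $\sigma$ has a nonzero component in some $E_{H,\mu}$. If also $\max_i d(i)<H$, then $A_{H,\mu}=\mu I$ on $E_{H,\mu}$.

*Proof.* Let $y>0$ differ from all the exponents $h$, and let $m=\lceil e^{y\beta}\rceil$. By (4.1), as $\beta\to\infty$,
$$P_\beta^m\to\Pi^{>y}:=\Pi^0+\sum_{h>y}\sum_\mu\Pi^{h,\mu}.$$
On $S_\delta$ we have $d\le D\delta<H$, and hence $\bar d=H$.

First take $y$ slightly above $H$. The right side of (3.1) is then $o(e^{-\delta\beta})$. Since $e^{\delta\beta}(\pi_{\beta-1}-\pi_\beta)\to(e^\delta-1)\sigma$, we obtain $\sigma\Pi^{>y}=0$.

Next take $y$ slightly below $H$. By Proposition 3.1, the chain started in $S_\delta$ reaches $S^*$ before time $m$ with probability tending to one. For $o\in S^*$ and all $t$,
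$$P_\beta^t(o,j)\le\pi_\beta(j)/\pi_\beta(o)\le Ce^{-\beta c(j)}.$$
So the chain started at $o$ reaches a cost of at least $H$ within $m$ steps with probability $O(me^{-H\beta})=o(1)$. At any given time it is outside $S^*$ with probability $O(e^{-\delta\beta})$. Consequently, for every well $W$,
$$(\sigma\Pi^{>y})(W)=\frac{\sum_{i\in S_\delta}g(i)\Phi_W(i)-g(S_\delta)e^*(W)}{g(S^*)}.$$
This is nonzero for some $W$. Comparing the two choices of $y$ gives $\sum_\mu\sigma\Pi^{H,\mu}\ne0$.

If $\max d<H$, the argument for $y$ below $H$ applies from every starting state. All rows of $\Pi^{>y}$, and hence all vectors of $E_{H,\mu}$, are then supported on $S^*$. Reversibility gives $e^*(i)A_{H,\mu}(i,j)=e^*(j)A_{H,\mu}(j,i)$. So $A_{H,\mu}$ is self-adjoint on $E_{H,\mu}$ for the inner product $\sum_{i\in S^*}u(i)v(i)/e^*(i)$, and its nilpotent part vanishes. □

## 5. Lower Bound for Monotone Schedules

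We show in this section that the bias in the direction $\sigma$ accumulates without cancellation. Fix any $H'>H$, and consider the condition
$$\sum_{t:\ \beta_t\ge B}e^{-H'\beta_t}\ge K. \tag{5.1}$$
It is a finite-time form of Hajek's divergence condition [2].

**Proposition 5.1.** Let the landscape be unbalanced, with $D<H/\delta$. There are $B,\kappa>0$, $K>1$ and an integer $p\ge0$ with the following property. For a monotone schedule satisfying (5.1), let $\tau$ be the largest index with $\sum_{t=\tau}^{n-1}e^{-H\beta_t}\ge1$, and put $F=e^{-\delta\beta_\tau}$. Then, for every $\nu_0$,
$$\|\nu_n-e^*\|\ge\kappa F\,(1+\log(1/F))^{-p}. \tag{5.2}$$
If $\max d<H$, one can take $p=0$.

The proof occupies Sections 5.1–5.3. The constants $C$ in it do not depend on $K$, nor on $B$ once $B$ is large. Since $\nu_0$ is arbitrary, we may discard the steps with $\beta_t<B$.

### 5.1 Components of the Error

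By Proposition 4.2, choose $\mu$ such that the component $\sigma^0$ of $\sigma$ in $E^0=E_{H,\mu}$ is nonzero. On $E^0$ write $A=A_{H,\mu}=\mu I+N$, with $N^{p+1}=0$. If $\max d<H$, we take $p=0$.

Put $\beta_n=\infty$ and
$$f_t=e^{-\delta\beta_t},\qquad x_t=(\nu_t-\pi_{\beta_t})V_{\beta_t}.$$
Thus $x_n=\nu_n-e^*$. By stationarity,
$$\nu_{t+1}-\pi_{\beta_{t+1}}=(\nu_t-\pi_{\beta_t})P_{\beta_t}+(\pi_{\beta_t}-\pi_{\beta_{t+1}}). \tag{5.3}$$

Choose $\theta\in(0,1)$ so that $\theta\delta$ is below the decay rates $\eta$ in (4.1) and in the tameness of $V_\beta$ and $e^{\delta\beta}(\pi_\beta-e^*)$. Then (5.3) becomes
$$x_{t+1}=x_t\tilde P_{\beta_t}+(f_t-f_{t+1})\sigma+O\big((f_t^\theta-f_{t+1}^\theta)\|x_t\|+f_t^\theta(f_t-f_{t+1})\big). \tag{5.4}$$

Working backwards from $n$, cut time into the shortest blocks on which $\sum e^{-H\beta_t}\ge1$. This gives $t_0<\dots<t_J=n$, with $\sum_{t<t_0}e^{-H\beta_t}<1$ and $J\ge1$. Put $X_k=x_{t_k}$ and $F_k=f_{t_k}$. Then
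$$F_0\le e^{-\delta B},\qquad F_{J-1}=F,\qquad F_J=0.$$
Since $H\ge\delta$, the sum of $e^{-H\beta_t}$ over the block $[t_k,t_{k+1})$ lies in $[1,1+F_k]$. By (5.3), $\|x_t\|\le C(\|X_k\|+F_k)$ on this block. So the error terms of (5.4) on the block total $O(F_k^\theta(\|X_k\|+F_k))$.

Call a pair $(h,\mu')$ *slow* if $h>H$, or if $h=H$ and $\mu'<\mu$. Write $X=X'+X''$, where $X''$ collects the slow components. Let $\rho=e^{-\mu}$, and choose
$$\rho<\rho_1<\omega<\rho_2<1,\qquad \omega^{1+\theta}<\rho, \tag{5.5}$$
with $\rho_2<e^{-\mu'}$ for every slow pair $(H,\mu')$.

By (4.1), the product of the $\tilde P_{\beta_t}$ over block $k$ equals

* $\exp(-A_{H,\mu'})+O(F_k^\theta)$ on $E_{H,\mu'}$;
* $I+o(1)$ on the spaces with $h>H$;
* $o(1)$ on the spaces with $h<H$.

The terms $o(1)$ are uniform as $B\to\infty$.

For the rest of the proof, $\|\cdot\|$ is the sum of suitable adapted norms, which is equivalent to the $L_1$ norm. For $B$ large, each $\tilde P_{\beta_t}$ has norm at most one on $E$, and
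$$\|X'_{k+1}\|\le\rho_1\|X'_k\|+\xi_k,\qquad \|X''_{k+1}\|\ge\rho_2\|X''_k\|-\xi_k, \tag{5.6}$$
where $\xi_k=C(F_k+F_k^\theta\|X_k\|)$. The component in $E^0$ satisfies
$$X^0_{k+1}=X^0_ke^{-A}+\sum_{t_k\le t<t_{k+1}}(f_t-f_{t+1})\,\sigma^0e^{-s_tA}+O\big(F_k^\theta(\|X_k\|+F_k)\big), \tag{5.7}$$
where $s_t=\sum_{t<t'<t_{k+1}}e^{-H\beta_{t'}}\in[0,1)$.

### 5.2 Bound on the Trajectory

Let $Y=\max_{k<J}\omega^{-k}F_k$, attained at $k_0$. Condition (5.1) gives
$$K\le1+2\sum_{k<J}F_k^{(H'-H)/\delta}\le1+CY^{(H'-H)/\delta}.$$
So $Y$ exceeds any prescribed constant if $K$ is large.

If $\|X_J\|\ge\omega^JY$, then $\|X_J\|\ge\omega F$ and (5.2) holds. Assume from now on that $\|X_J\|<\omega^JY$.

Following Perron's method for exponential dichotomies [13], we solve the first inequality of (5.6) forwards and the second backwards:
$$\|X'_k\|\le C\rho_1^k+\sum_{j<k}\rho_1^{k-1-j}\xi_j,\qquad \|X''_k\|\le\rho_2^{k-J}\|X_J\|+\sum_{k\le j<J}\rho_2^{k-1-j}\xi_j.$$
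Let $M=\max_{k\le J}\omega^{-k}\|X_k\|$. Then $\xi_j\le C\omega^j(Y+F_0^\theta M)$. Since $\rho_1<\omega<\rho_2$, summing the geometric series gives $M\le C(1+Y+F_0^\theta M)$. For large $B$ and $K$ we conclude that
$$\|X_k\|\le CY\omega^k,\qquad 0\le k\le J. \tag{5.8}$$

### 5.3 A Test That Excludes Cancellation

The nonzero vectors among $\sigma^0,\sigma^0N,\sigma^0N^2,\dots$ are linearly independent. So there is a linear functional $\varphi$ on $E^0$, written as a column, with $\sigma^0\varphi=1$ and $\sigma^0N^j\varphi=0$ for $j\ge1$. Put
$$\psi_k=\rho^{-k}e^{(k-k_0)N}\varphi,\qquad w_k=(1+|k-k_0|)^p.$$
Then $\|\psi_k\|\le Cw_k\rho^{-k}$ and $e^{-A}\psi_{k+1}=\psi_k$. For $0\le s\le1$ we also have
$$\sigma^0e^{-sA}\psi_{k+1}=e^{-\mu s}\rho^{-k-1}\ge\rho^{-k}.$$
Apply $\psi_{k+1}$ to (5.7), sum over $k$, and use (5.8):
$$X_J^0\psi_J\ge X_0^0\psi_0+\sum_{k<J}\rho^{-k}(F_k-F_{k+1})-CY\sum_{k<J}w_kF_k^\theta(\omega/\rho)^k. \tag{5.9}$$

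We compare the three terms on the right with
$$\Lambda=\sum_{k<J}\rho^{-k}F_k\ \ge\ \rho^{-k_0}F_{k_0}=Y(\omega/\rho)^{k_0}.$$

*First term.* Its absolute value is at most $C(1+k_0)^p\le C(\omega/\rho)^{k_0}\le C\Lambda/Y$.

*Second term.* Summation by parts shows that it is at least $(1-\rho)\Lambda$.

*Third term.* Monotonicity and the choice of $k_0$ give $F_k\le F_0\min(1,\omega^{k-k_0})$. By (5.5), the absolute value of this term is at most
$$CF_0^\theta\Lambda\Big[\sum_{k\le k_0}w_k(\rho/\omega)^{k_0-k}+\sum_{k>k_0}w_k(\omega^{1+\theta}/\rho)^{k-k_0}\Big]\le CF_0^\theta\Lambda.$$

For large $B$ and $K$, therefore,
$$X_J^0\psi_J\ge\tfrac12(1-\rho)\Lambda\ge\kappa\rho^{-J}F.$$
Hence $\|X_J\|\ge\kappa F/w_J$. Finally, $F\le\omega^{J-1-k_0}$ gives $w_J\le C(1+\log(1/F))^p$. This proves Proposition 5.1. □

### 5.4 The Contribution of Local Minima

For a monotone schedule started from $\nu_0=\pi_{\beta_0}$,
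$$\nu_{t+1}\ge m_{\beta_t}/g(S)\quad\text{componentwise}. \tag{5.10}$$
This follows by induction, since $m_\beta$ is invariant for $P_\beta$ and nonincreasing in $\beta$.

The next bound is due to Catoni [6] and Trouvé [7]. We include a short proof.

**Proposition 5.2.** If $D>0$, every monotone schedule has $\max_{\nu_0}\nu_n(S\setminus S^*)\ge\kappa n^{-1/D}$.

*Proof.* Let $i$ attain $D$, and put $\beta^*=\log(C_1n)/d(i)$. Let $\phi_\beta(j)$ be the probability that $P_\beta$, started at $j$, hits $S^*$ before $i$. Then $\phi_\beta$ is tame, vanishes at $i$, and equals one on $S^*$. By (2.1) and (2.2),
$$P_\beta\phi_\beta\le\phi_\beta+Ce^{-\beta d(i)}.$$
Suppose the chain is at $i$ at a time from which $\beta_t\ge\beta^*$. Summing this inequality and the variation of $\phi_{\beta_t}$, we see that it ends in $S^*$ with probability at most $Cne^{-\beta^*d(i)}+Ce^{-\eta\beta^*}$. This is at most $1/2$ when $C_1$ is large.

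If $\beta_0\ge\beta^*$, start at $i$. Otherwise start from $\pi_{\beta_0}$, and let $t$ be the first index with $\beta_t\ge\beta^*$, or $t=n$ if there is none. By (5.10), $\nu_t(i)\ge\kappa e^{-\beta^*c(i)}\ge\kappa n^{-1/D}$. □

### 5.5 Final Results

**Theorem 5.1.** Suppose that the landscape is unbalanced or that $D\ge H/\delta$. Fix $H'>H$. There are $B,K,\kappa>0$ and $p\ge0$ such that every monotone schedule of length $n\ge2$ which satisfies either $\beta_0\ge B$ or (5.1) has
$$\mathrm{Err}\ge\kappa\,n^{-\alpha}(\log n)^{-p}.$$
If $D\ge H/\delta$ or $\max d<H$, one can take $p=0$, and the least error among these schedules is $\Theta(n^{-\alpha})$.

*Proof.* If $D\ge H/\delta$, use Proposition 5.2. Otherwise $\alpha=\delta/H$, and we use Proposition 5.1. The right side of (5.2) increases with $F$.

Under (5.1), the definition of $\tau$ gives $ne^{-H\beta_\tau}\ge1$. Hence $F\ge n^{-\delta/H}$.

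If $\beta_0\ge B$, prefix the schedule with enough steps at $\beta=B$ to make (5.1) hold. The law at the end of the prefix is an admissible initial law for the original schedule. If $\tau$ lies in the prefix, then $F=e^{-\delta B}$. Otherwise $F\ge n^{-\delta/H}$ as before.

The matching upper bound is Theorem 3.1(i). □

Call a family of monotone schedules, one for each $n$, *consistent* if $\max_{\nu_0}\nu_n(S\setminus S^*)\to0$ on every landscape.

**Corollary 5.1.** On every unbalanced landscape, every consistent family has $\mathrm{Err}\ge n^{-\alpha-o(1)}$. The single family of Theorem 3.1(ii) is consistent and has $\mathrm{Err}=n^{-\alpha+o(1)}$ on all unbalanced landscapes.

*Proof.* Take $H',B,K$ from Theorem 5.1. Suppose that for infinitely many $n$ the schedule has $\beta_0<B$ and violates (5.1).

Run it from $\pi_{\beta_0}$ on the path with unit weights and costs $1,\,1+H',\,0,\,1,\,0$. By (5.10), the first vertex has probability at least $\kappa$ when $\beta_t$ first reaches $B$, or at time $n$ if it never does. The chain then stays there with probability $\prod_{\beta_t\ge B}(1-e^{-H'\beta_t})\ge e^{-CK}$.

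This contradicts consistency, so Theorem 5.1 applies for all large $n$. The second claim follows from Theorem 3.1(ii). □

### 5.6 Discussion

*Comparison with (1.1).* In [1], $r$ is the least eccentricity of a vertex that is not a local maximum. Any $i$ is joined to any global minimum by a path with at most $2r$ edges. The $k$th vertex of this path has cost at most
$$\min\big(c(i)+kL,\ (2r-k)L\big)\le c(i)/2+rL.$$
Thus $H\le rL$ and $d(i)\le rL$, which gives $\alpha\ge\delta/(rL)$.

For equality, take a path $v_0,\dots,v_{2r}$ with $c(v_k)=L\min(k,2r-k)$. Attach a leaf of cost $(r+1)L$ to $v_r$. Join a vertex of cost $\delta<L$ to both $v_0$ and $v_1$, and give all edges weight one. The radius is $r$, $H=rL$ and $D=0$. The landscape is unbalanced, because the left side of (2.3) equals one for $W=\{v_0\}$. The least error in Theorem 5.1 is therefore $\Theta(n^{-\delta/(rL)})$.

*The restriction on schedules.* Take two global minima joined through one vertex of cost $5$. Attach leaves of costs $1$ and $4$ to the first minimum, and two leaves of cost $2$ to the second. Give all edges weight one. This landscape is unbalanced, with $\alpha=1/5$.

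Let $e^{-\beta}=x=(\sqrt5-1)/2$. Then $x+x^4=2x^2$, so $\pi_\beta P_\infty=e^*$. The schedule with $n-1$ steps at $\beta$ and one step at $\infty$ has exponentially small error. Hence Theorem 5.1 would be false for unrestricted monotone schedules.

## 6. A Lower Bound for Arbitrary Schedules

We now construct landscapes on which neither a tuned quench nor reheating improves the exponent. The barrier is climbed in one move from one side and in two moves from the other. Young's inequality then shows that fluctuations of the temperature can only reinforce the bias.

**Theorem 6.1.** For every $\vartheta\in(0,1/2]$ there is a landscape with eight configurations, $D=0$ and $\delta/H=\vartheta$, with the following properties.

(i) The schedule $\beta_t\equiv\infty$ gives $\nu_n(S\setminus S^*)\le2^{-n}$ from every start.

(ii) From one fixed initial configuration, every schedule in $[0,\infty]^n$ gives $\|\nu_n-e^*\|\ge\kappa n^{-\vartheta}$. The same holds for a random schedule drawn before the run.

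By Theorem 3.1, the order $n^{-\vartheta}$ is attained.

### 6.1 The Landscape

Take a path $1,2,3,4$ with costs $0,1,\vartheta,0$. For small $\varepsilon>0$ put
$$g(1,2)=g(2,3)=\varepsilon^3,\qquad g(3,4)=\varepsilon/2.$$
Add loops at $1,3,4$ so that $g(1)=g(4)=1$ and $g(3)=\varepsilon$.

To remove the loops, take two copies of the path and replace each pair of corresponding loops by an edge of the same weight between the copies. The resulting eight-state chain projects onto the four-state chain, and projection does not increase $L_1$ distance. So we work with four states.

At $\beta=\infty$, the chain moves from state $2$ or $3$ into $S^*$ with probability $1/2$. This proves (i).

For (ii), start at state $4$ and put
$$\Delta_t=\nu_t(3)+\nu_t(4)-\nu_t(1).$$
Since $e^*=(\frac12,0,0,\frac12)$, we have $\|\nu_n-e^*\|\ge\Delta_n$. We shall prove
$$\Delta_n\ge\kappa\varepsilon^4n^{-\vartheta}. \tag{6.1}$$
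As $\Delta_n$ is linear in $\nu_n$, this also covers random schedules.

In the rest of this section, constants depend only on $\vartheta$, and $\varepsilon$ is small in terms of $\vartheta$. By induction on $n$, we may assume that $\Delta_t\ge0$ for $t<n$.

### 6.2 The Drift

Put $y_t=e^{-\beta_t}$ for $0\le t<n$, and $y_t=0$ for all other integers $t$. The chain rests at state $4$ for $t\le0$. Define
$$p_t=y_t^\vartheta,\qquad q_t=y_t^{1-\vartheta},\qquad v_t=\nu_t(3)/\varepsilon,\qquad R_t=\max_{s\le t}(3/4)^{t-s}y_s.$$
Thus $y_s\le R_s\le(4/3)^{t-s}R_t$ for $s\le t$. The forward equations are
$$\begin{aligned}
\Delta_{t+1}&=\Delta_t+\varepsilon^3\big(y_t\nu_t(1)-q_tv_t\big),\\
\nu_{t+1}(2)&=\varepsilon^3\big(y_t\nu_t(1)+q_tv_t\big),\\
v_{t+1}&=(\tfrac12-\varepsilon^2q_t)v_t+\tfrac12p_t\nu_t(4)+\nu_t(2)/(2\varepsilon).
\end{aligned} \tag{6.2}$$
Induction gives $v_t\le3R_t^\vartheta$ and $\nu_t(2)\le6\varepsilon^3R_t$. It follows that $|\Delta_{t+1}-\Delta_t|\le4\varepsilon^3R_t$. Hence
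$$\begin{aligned}
\nu_t(1)&=\tfrac12(1-\Delta_t)+O(\varepsilon^3R_t),\\
\nu_s(4)&=\tfrac12(1+\Delta_t)-\varepsilon v_s+O\big(\varepsilon^3(t-s)(4/3)^{t-s}R_t\big)\qquad(s<t),\\
v_t&=\textstyle\sum_{s<t}2^{s-t}p_s\nu_s(4)+O(\varepsilon^2R_t).
\end{aligned}$$
For $s<n$, the assumption $\Delta_s\ge0$ gives $\nu_s(4)\ge1/4$, and so $v_{s+1}\ge p_s/8$. Also $q_tR_t\le R_t^{1+\vartheta}$, because $\vartheta\le1/2$.

Put $\bar p_t=\sum_{s<t}2^{s-t}p_s$. Substitution in the first line of (6.2) gives
$$\Delta_{t+1}\ge(1-\varepsilon^3\lambda_t)\Delta_t+\varepsilon^3\Gamma_t,\qquad 0\le t<n,$$
where $\lambda_t=\frac12(y_t+q_t\bar p_t)\le\min(1,CR_t)$ and
$$\Gamma_t=\tfrac12(y_t-q_t\bar p_t)+\tfrac{\varepsilon}{16}q_tp_{t-1}p_{t-2}-C\varepsilon^2R_t^{1+\vartheta}.$$
Let $M_t=\prod_{j>t}(1-\varepsilon^3\lambda_j)$, which is nondecreasing in $t$. Outside $[0,n)$ we have $\lambda_t=0$ and $\Gamma_t\le0$. Therefore
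$$\Delta_n\ge M_{-1}+\varepsilon^3\sum_{t\in\mathbb Z}M_t\Gamma_t. \tag{6.3}$$

### 6.3 Summing the Drift

Put $Q=\sum_sM_sy_s^{1+\vartheta}$. For $s\le t$ we have $M_t\le(1-\varepsilon^3)^{s-t}M_s$. Hence
$$\sum_tM_tR_t^{1+\vartheta}\le\sum_{s\le t}(3/4)^{t-s}M_ty_s^{1+\vartheta}\le CQ. \tag{6.4}$$

By Young's inequality, $I(s,t):=\vartheta y_s+(1-\vartheta)y_t-p_sq_t\ge0$. Moreover,
$$y_t-q_t\bar p_t=\sum_{s<t}2^{s-t}\big(I(s,t)+\vartheta(y_t-y_s)\big). \tag{6.5}$$

The terms $y_t-y_s$ nearly cancel. Indeed, $M_t-M_s\le C\varepsilon^3(t-s)(4/3)^{t-s}M_tR_t$. Summing over all pairs $s<t$, and using $\frac12(\frac43)^2<1$ and (6.4), we get
$$\sum_{s<t}2^{s-t}M_t(y_t-y_s)=-\sum_{s<t}2^{s-t}(M_t-M_s)y_s\ge-C\varepsilon^3\sum_tM_tR_t^2\ge-C\varepsilon^3Q. \tag{6.6}$$

Next, for every $s$,
$$I(s-1,s)+I(s,s+1)+\varepsilon q_{s+1}p_sp_{s-1}\ge\kappa\varepsilon y_s^{1+\vartheta}. \tag{6.7}$$
If both $y_{s-1}$ and $y_{s+1}$ are at least $y_s/2$, the third term suffices. Otherwise one of the first two terms is at least $\kappa y_s$, because Young's inequality is homogeneous and is strict for unequal arguments.

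Combining (6.4)–(6.7) with $M_{s+1}\ge M_s$ gives $\sum_tM_t\Gamma_t\ge(\kappa\varepsilon-C\varepsilon^2)Q$. For small $\varepsilon$, (6.3) yields
$$\Delta_n\ge M_{-1}+\kappa\varepsilon^4Q.$$

To finish, note that $\lambda_t\le y_t+\sum_{s<t}2^{s-t}y_s$. If $\sum_ty_t<1$, then $\sum_t\lambda_t\le2$, and $M_{-1}\ge1/2$.

Otherwise choose $\tau\ge0$ with $1\le\sum_{t\ge\tau}y_t\le2$. Then $\sum_{t\ge\tau}\lambda_t\le6$, so $M_t\ge1/2$ for $t\ge\tau$. By Hölder's inequality,
$$Q\ge\tfrac12\sum_{t=\tau}^{n-1}y_t^{1+\vartheta}\ge\tfrac12n^{-\vartheta}.$$
In both cases (6.1) holds, and Theorem 6.1 is proved. □

## 7. Concluding Remarks

Finding a global minimum and approaching the optimum vector can have different optimal rates. For unbalanced landscapes and the schedules of Theorem 5.1, the second task has exponent exactly $\min(1/D,\delta/H)$. On the landscapes of Theorem 6.1, the first task is accomplished exponentially fast, while the second has exponent $\delta/H$ even when all schedules chosen in advance are allowed.

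Three questions are left open.

1. When $D<H/\delta$ and some depth is at least $H$, our bounds may differ by a power of $\log n$. Can a Jordan block of $A_{H,\mu}$ produce a real logarithmic gain?
2. What is the optimal exponent on balanced landscapes with $D<H/\delta$?
3. The quench in Section 5.6 is tuned to the weights. Can one family of monotone schedules beat $\alpha$ on an open set of unbalanced weights?
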